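\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mdframed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathscr{F}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}

\title{An elementary proof of the Levin--Saff theorem\\ for generalized Zolotarev numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem that governs the convergence rate of lopsided ADI iterations. For two disjoint compact sets of positive capacity, the $(p+q)$th root of the type-$(p,q)$ Zolotarev number converges as $p+q\to\infty$ with $p/q\to\lambda\in(0,\infty)$, and the decay rate is a nonnegative concave function of $\lambda/(1+\lambda)$. The proof uses only products of rational functions and the classical lower bound for monic polynomials. No measures or potentials enter it. A separate duality argument recovers the expression of the rate by equilibrium constants, and an example shows that the limit can fail to exist when $\lambda=0$.
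\end{abstract}

\section{Introduction}\label{sec:intro}

The alternating direction implicit (ADI) method solves a Sylvester matrix equation
\begin{equation}\label{eq:sylv}
AX-XB=C
\end{equation}
through a sequence of shifted linear systems with $A$ and with $B$. Levin and Saff~\cite{LS} allowed the two kinds of systems to occur in unequal numbers, and Batakci and Wilber~\cite{BW} recently developed a low-rank form of that iteration, called g-fADI. The theorem behind their complexity estimate, \cite[Theorem~3.1]{BW}, is due to Levin and Saff. It describes how the best attainable error bound decays when the two kinds of steps are taken in a fixed proportion. The purpose of this paper is to prove that theorem, under the same hypotheses, by elementary means.

\subsection{A model problem}
Let $E$ and $F$ be the circles $|z|=1$ and $|z|=R>1$, and let $r$ be a rational function with $p$ zeros and $q$ poles. By Jensen's formula, the mean of $\log|r|$ on $F$ exceeds its mean on $E$ by at most $p\log R$. Thus $\max_E|r|/\min_F|r|\ge R^{-p}$, with equality for $r=z^p$. The decay rate per zero or pole is $\omega\log R$, where $\omega=p/(p+q)$.

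Here the best functions are the powers of a single function. On general sets, the powers of one well-chosen function still come arbitrarily close to the best rate. As we will see, this can be proved without knowing anything about its zeros and poles.

\subsection{Generalized Zolotarev numbers}
We write $\|f\|_K=\sup_K|f|$. For \emph{real} $x,y\ge0$, let $\RR_{x,y}$ consist of the nonzero rational functions $P/Q$ with $\deg P\le x$ and $\deg Q\le y$. Real indices spare us from rounding.

\medskip
\begin{mdframed}
\noindent\textbf{(Z3) Zolotarev's third problem.} For disjoint compact sets $E,F\subset\C$ of positive logarithmic capacity, determine
\[
\xi_{x,y}=\inf_{r\in\RR_{x,y}}\xi(r),\qquad\text{where}\quad
\xi(r)=\frac{\sup_E|r|}{\inf_F|r|}=\|r\|_E\,\|1/r\|_F\in(0,\infty].
\]
\end{mdframed}
\medskip

For integer indices, requiring exact degrees gives the same infimum: multiply $r$ by $(1-z/R)^i(1+z/R)^{-j}$ and let $R\to\infty$. Throughout, $E$ and $F$ are as in (Z3), and $D$ is the diameter of $E\cup F$. No regularity or connectivity is assumed.

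\subsection{Organization}
Section~\ref{sec:rate} contains the complete proof of the theorem. Section~\ref{sec:equil} is a supplement that identifies the rate with its potential-theoretic description, which is referred to in~\cite{BW} but not used there. Section~\ref{sec:examples} discusses g-fADI and one-sided iterations.

\section{Convergence rates via products of rationals}\label{sec:rate}

\subsection{Equilibrium-based vs.\ product-based arguments}
For $p=q$, Gonchar~\cite{Gonchar} expressed the decay rate of $\xi_{p,q}$ by the capacity of the condenser $(E,F)$. Levin and Saff treated $p\ne q$ by placing unequal charges on the two plates. We follow the formulation in~\cite{BW}, where the result is attributed to Theorems~3.2 and~6.1 of~\cite{LS}. In the equilibrium-based approach (see also~\cite[Chapter~VIII]{ST}), one solves an energy problem for signed measures and establishes inequalities for the equilibrium potential outside sets of capacity zero. One then derives a lower bound for $\xi_{p,q}$, and matches it by discretizing the equilibrium measure. This also gives information on the distribution of zeros and poles, which is not part of the theorem considered here.

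None of these steps is needed for the existence and concavity of the rate. We use instead Fekete's subadditivity argument~\cite{Fekete}, in the directional form that Zaharjuta~\cite{Zaharjuta} introduced for Chebyshev constants in several variables. Abstract versions appear in~\cite{BL} and~\cite[Section~4]{CM}. The technique is classical, and our contribution is to apply it to the pair of degrees in (Z3).

\subsection{Approximation results}
The only fact that we quote in this section is the following~\cite[Theorem~5.5.4]{Ransford}: for every nonempty compact $K\subset\C$ and every monic polynomial $P$,
\begin{equation}\label{eq:monic}
\|P\|_K\ge\capa(K)^{\deg P}.
\end{equation}
It serves to show that the rate is finite, through a crude form of the Bernstein--Walsh inequality.

\begin{lemma}\label{lem:finite}
Let $c=\min\{\capa(E),\capa(F)\}$ and $M=2D/c$. Then $\xi_{x,y}\ge M^{-(x+y)}$ for all $x,y\ge0$.
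\end{lemma}

\begin{proof}
Applying \eqref{eq:monic} to $z-z_0$ with $z_0\in E$ gives $c\le D$, so $M\ge2$. Factor a monic polynomial $P$ into monic factors $P_1P_2$, where $P_1$ collects the zeros within distance $D$ of $E\cup F$. On $E\cup F$ we have $|P_1|\le(2D)^{\deg P_1}$, and the modulus of each linear factor of $P_2$ varies by at most a factor of $2$. By \eqref{eq:monic}, some $z\in E$ has $|P_1(z)|\ge c^{\deg P_1}$. Comparing any point of $F$ with this $z$ gives
\[
\|P\|_F\le M^{\deg P}\|P\|_E .
\]
By scaling, this holds for every nonzero polynomial, and it also holds with $E$ and $F$ interchanged. If $r=P/Q\in\RR_{x,y}$ is in lowest terms and $\xi(r)<\infty$, then
\[
\|P\|_E\le\|r\|_E\|Q\|_E\le M^y\|r\|_E\|Q\|_F\le M^y\xi(r)\|P\|_F\le M^{x+y}\xi(r)\|P\|_E .
\]
Now divide by $\|P\|_E>0$.
\end{proof}

\begin{theorem}[Levin and Saff]\label{thm:main}
Let $E,F\subset\C$ be disjoint compact sets of positive logarithmic capacity. The function
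\begin{equation}\label{eq:F}
\FF(\omega)=\sup_{t>0}\frac1t\log\frac1{\xi_{t\omega,\,t(1-\omega)}},\qquad 0\le\omega\le1,
\end{equation}
is finite, nonnegative, and concave. If the nonnegative integers $m_k,n_k$ satisfy $m_k+n_k\to\infty$ and $m_k/n_k\to\lambda\in(0,\infty)$, then
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\xi_{m_k,n_k}^{1/(m_k+n_k)}=e^{-\FF(\omega)},\qquad\omega=\frac{\lambda}{1+\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
For $u=(x,y)\in[0,\infty)^2$, put $a(u)=-\log\xi_{x,y}$, and let $v_\omega=(\omega,1-\omega)$. The choice $r=1$ and Lemma~\ref{lem:finite} give $0\le a(u)\le(x+y)\log M$. Hence $0\le\FF\le\log M$.

When two rational functions are multiplied, their degree bounds add, and $\xi(r_1r_2)\le\xi(r_1)\xi(r_2)$. Therefore
\begin{equation}\label{eq:super}
a(u+u')\ge a(u)+a(u').
\end{equation}
In particular, $a$ is nondecreasing in each coordinate.

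\emph{The limit along an exact ray.} For $s,t>0$, \eqref{eq:super} gives $a(tv_\omega)\ge\lfloor t/s\rfloor\,a(sv_\omega)$. Thus $\liminf_{t\to\infty}a(tv_\omega)/t\ge a(sv_\omega)/s$. Taking the supremum over $s$ and comparing with \eqref{eq:F}, we obtain
\begin{equation}\label{eq:ray}
\lim_{t\to\infty}a(tv_\omega)/t=\FF(\omega),\qquad0\le\omega\le1.
\end{equation}

\emph{Concavity.} If $\omega=\theta\omega_1+(1-\theta)\omega_2$ with $0<\theta<1$, then \eqref{eq:super} gives
\[
a(tv_\omega)\ge a(\theta tv_{\omega_1})+a\bigl((1-\theta)tv_{\omega_2}\bigr).
\]
Dividing by $t$ and using \eqref{eq:ray} yields $\FF(\omega)\ge\theta\FF(\omega_1)+(1-\theta)\FF(\omega_2)$.

\emph{General sequences.} Let $N_k=m_k+n_k$ and $0<\varepsilon<1$. We have $(m_k,n_k)/N_k\to v_\omega$, and both coordinates of $v_\omega$ are positive. For all large $k$, monotonicity therefore gives
\[
a\bigl((1-\varepsilon)N_kv_\omega\bigr)\le a(m_k,n_k)\le a\bigl((1+\varepsilon)N_kv_\omega\bigr).
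\]
After division by $N_k$, the outer terms tend to $(1\mp\varepsilon)\FF(\omega)$ by \eqref{eq:ray}. Letting $\varepsilon\to0$ proves \eqref{eq:limit}.
\end{proof}

\begin{remark}
Taking $t=p+q>0$ in \eqref{eq:F} gives $\xi_{p,q}\ge e^{-(p+q)\FF(p/(p+q))}$ at every finite degree. Also, $v_\omega\le2\max\{\omega,1-\omega\}\,v_{1/2}$ coordinatewise, so monotonicity gives $\FF(\omega)\le(1+2|\omega-1/2|)\,\FF(1/2)$. This is the factor-of-two limit on the gain from unequal degrees noted in~\cite{BW}.
\end{remark}

\section{Identifying the rate via duality}\label{sec:equil}

Theorem~\ref{thm:main} is now proved. Since limits are unique, our $\FF$ agrees on $(0,1)$ with the function of Levin and Saff. In this section we derive its equilibrium description directly, without appealing to their asymptotic theorem.

\subsection{Equilibrium constants}
The potential of a compactly supported measure $\mu$ is $U^\mu(z)=-\int\log|z-\zeta|\,d\mu(\zeta)$. We write ``q.e.''\ for ``outside a set of capacity zero.'' Positive measures of finite energy vanish on Borel sets of capacity zero~\cite[Theorem~3.2.3]{Ransford}.

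Fix $0<\omega<1$. The signed equilibrium measure is $\sigma=\sigma_E-\sigma_F$, where $\sigma_E$ and $\sigma_F$ are positive measures of finite energy on $E$ and $F$, with masses $\omega$ and $1-\omega$, such that for some real constants $c_E,c_F$,
\begin{equation}\label{eq:frostman}
\begin{aligned}
U^\sigma&\ge c_E\ \text{ q.e.\ on }E,&&\text{with equality q.e.\ on }\supp\sigma_E,\\
-U^\sigma&\ge c_F\ \text{ q.e.\ on }F,&&\text{with equality q.e.\ on }\supp\sigma_F.
\end{aligned}
\end{equation}
Such a measure exists~\cite[Chapter~VIII]{ST}, and the potential-theoretic rate is by definition $c_E+c_F$.

We also use the classical condenser potential for \emph{equal} charges (\cite{Bagby}; see also~\cite[Section~VIII.2]{ST}). If $S,T\subset\C$ are disjoint compact sets of positive capacity, there are probability measures $\mu$ on $S$ and $\nu$ on $T$, and finite constants $b_S,b_T\ge0$, such that
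\begin{equation}\label{eq:bagby}
-b_T\le U^{\mu-\nu}\le b_S\ \text{ on }\C,\qquad
U^{\mu-\nu}=b_S\ \text{ q.e.\ on }S,\qquad
U^{\mu-\nu}=-b_T\ \text{ q.e.\ on }T.
\end{equation}

Call $\rho=\mu-\nu$ \emph{admissible} if $\mu$ and $\nu$ are probability measures on $E$ and $F$ and $U^\rho$ is bounded on $E\cup F$. Since $E$ and $F$ are a positive distance apart, $U^\mu$ and $U^\nu$ are then each bounded on $E\cup F$. So $\mu$ and $\nu$ have finite energy. The kernel $-\log|z-\zeta|$ is bounded below on $(E\cup F)^2$, so it is integrable against $|\rho|\otimes|\sigma|$, and Fubini's theorem gives
\begin{equation}\label{eq:recip}
\int U^\sigma\,d\rho=\int U^\rho\,d\sigma .
\end{equation}

\subsection{A separation argument}
The next lemma replaces the discretization of $\sigma$. It adapts the minimax treatment of Chebyshev constants that goes back to Fuglede~\cite{Fuglede} and Ohtsuka~\cite{Ohtsuka}; see~\cite[Section~5]{FR}.

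\begin{lemma}\label{lem:dual}
For $0<\omega<1$, there is an admissible $\rho$ such that
\begin{equation}\label{eq:dual}
\omega U^\rho(\alpha)-(1-\omega)U^\rho(\beta)\le\FF(\omega)\qquad\text{for all }\alpha\in E,\ \beta\in F.
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha\in E$ and $\beta\in F$, define functions of $(z,w)\in E\times F$ by
\[
\varphi_\alpha=\log\frac{|w-\alpha|}{|z-\alpha|},\qquad
\psi_\beta=\log\frac{|z-\beta|}{|w-\beta|},\qquad
h_{\alpha,\beta}=\omega\varphi_\alpha+(1-\omega)\psi_\beta .
\]
They map $E\times F$ continuously into $[-L,+\infty]$, where $L=\log(D/\operatorname{dist}(E,F))\ge0$.

We claim that every convex combination $h=\sum_{i=1}^n\theta_ih_{\alpha_i,\beta_i}$, with all $\theta_i>0$, has $\min h\le\FF(\omega)$. For $t>0$, put $p_i=\lceil t\theta_i\omega\rceil$, $q_i=\lceil t\theta_i(1-\omega)\rceil$, and $r(z)=\prod_i(z-\alpha_i)^{p_i}(z-\beta_i)^{-q_i}$. Then
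\[
\log\frac{|r(w)|}{|r(z)|}=\sum_i(p_i\varphi_{\alpha_i}+q_i\psi_{\beta_i})\ge th-2nL .
\]
Minimizing over $E\times F$ gives $t\min h-2nL\le-\log\xi(r)\le a(\sum p_i,\sum q_i)$. Divide by $t$ and let $t\to\infty$. The claim follows from Theorem~\ref{thm:main}.

In the space of real continuous functions on $E\times F$, let $\mathcal H$ be the set of functions lying below some such $h$. It is nonempty and convex. By the claim, it is disjoint from the open convex set $\mathcal O=\{g:\min g>\FF(\omega)\}$. The Hahn--Banach theorem gives a nonzero continuous linear functional $\pi$ with $\pi(f)\le\pi(g)$ for all $f\in\mathcal H$ and $g\in\mathcal O$. Since $\mathcal O$ is stable under adding nonnegative functions, $\pi$ is positive, and we may normalize it to be a probability measure. Letting $g$ decrease to the constant $\FF(\omega)$ shows that $\pi(f)\le\FF(\omega)$ on $\mathcal H$. Taking $f=\min\{h_{\alpha,\beta},j\}$ and letting $j\to\infty$, we get $\int h_{\alpha,\beta}\,d\pi\le\FF(\omega)$.

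Let $\mu,\nu$ be the marginals of $\pi$, and let $\rho=\mu-\nu$. Then $\int\varphi_\alpha\,d\pi=U^\rho(\alpha)$ and $\int\psi_\beta\,d\pi=-U^\rho(\beta)$, which proves \eqref{eq:dual}. Both integrals are at least $-L$, so \eqref{eq:dual} also bounds each of them from above. Hence $\rho$ is admissible.
\end{proof}

\begin{proposition}\label{prop:ident}
For $0<\omega<1$, the rate \eqref{eq:F} and the constants in \eqref{eq:frostman} satisfy $\FF(\omega)=c_E+c_F$.
\end{proposition}

\begin{proof}
With $\rho$ from Lemma~\ref{lem:dual}, we use \eqref{eq:frostman}, \eqref{eq:recip}, and \eqref{eq:dual} in turn:
\[
c_E+c_F\le\int U^\sigma\,d\rho=\int U^\rho\,d\sigma\le\omega\sup_EU^\rho-(1-\omega)\inf_FU^\rho\le\FF(\omega).
\]

For the reverse inequality, let $S=\supp\sigma_E$ and $T=\supp\sigma_F$. These sets carry nonzero measures of finite energy, so they have positive capacity. Now take $\rho=\mu-\nu$ from \eqref{eq:bagby}; it is admissible. If $r\in\RR_{x,y}$ has zeros $\alpha_i$ and poles $\beta_j$ in $\C$, listed with multiplicity, then, because $\rho$ has total mass zero,
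\[
-\log\xi(r)\le-\int\log|r|\,d\rho=\sum_iU^\rho(\alpha_i)-\sum_jU^\rho(\beta_j)\le x\,b_S+y\,b_T .
\]
By \eqref{eq:F} and the equalities in \eqref{eq:bagby} and \eqref{eq:frostman},
\[
\FF(\omega)\le\omega b_S+(1-\omega)b_T=\int U^\rho\,d\sigma=\int U^\sigma\,d\rho=c_E+c_F.\qedhere
\]
\end{proof}

For $\omega=1/2$, we may take $\sigma$ to be half of the measure in \eqref{eq:bagby} for $(S,T)=(E,F)$. Then $\FF(1/2)=(b_E+b_F)/2=1/(2\capa(E,F))$, which is Gonchar's formula.

\section{Applications and examples}\label{sec:examples}

\subsection{Example 1: Cyclic shifts in g-fADI}
The proof of Theorem~\ref{thm:main} has a direct meaning for the solver in~\cite{BW}. Suppose that $E$ contains the spectrum of $A$ and that $\|f(A)\|_2\le K_A\|f\|_E$ for all rational $f$ without poles on $E$. Suppose the same for $B$, $F$, and $K_B$. If $E$ and $F$ contain the respective fields of values, then $K_A=K_B=2$ is allowed by the solution of Crouzeix's conjecture~\cite{Jin,LoS}.

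Let $r$ be a product of $N$ factors, each of the form $z-\alpha$ with $\alpha\notin F$ (a right step) or $1/(z-\beta)$ with $\beta\notin E$ (a left step). Let $r_j$ be the product of the first $j$ factors, let $s_j=1/r_j$, and put $X_j=X-r_j(A)Xs_j(B)$, so that $X_0=0$. Equation \eqref{eq:sylv} gives
\begin{align*}
X-(A-\alpha I)X(B-\alpha I)^{-1}&=-C(B-\alpha I)^{-1},\\
X-(A-\beta I)^{-1}X(B-\beta I)&=(A-\beta I)^{-1}C.
\end{align*}
Multiplying by $r_{j-1}(A)$ on the left and $s_{j-1}(B)$ on the right, we find
\[
X_j-X_{j-1}=
\begin{cases}
-r_{j-1}(A)\,C\,s_j(B)&\text{for a right step},\\
\phantom{-}r_j(A)\,C\,s_{j-1}(B)&\text{for a left step}.
\end{cases}
\]
These are the g-fADI updates, each of rank at most that of $C$. The error bound $\|X-X_N\|_2\le K_AK_B\,\xi(r)\|X\|_2$ follows from the definition of $X_N$.

Thus \eqref{eq:super} expresses the fact that two lists of shifts can be run one after the other. If $0<\kappa<\FF(\omega)$, then \eqref{eq:F} supplies $t>0$ and $r\in\RR_{t\omega,t(1-\omega)}$ with $\xi(r)\le e^{-\kappa t}$. Cycling $\ell$ times through the zeros and poles of this one function takes at most $\ell t\omega$ right steps and $\ell t(1-\omega)$ left steps. The resulting error is at most $K_AK_Be^{-\kappa\ell t}\|X\|_2$.

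\subsection{Example 2: One-sided iterations}
The limit \eqref{eq:ray} includes $\omega=0$ and $\omega=1$, so it covers iterations that take steps of one kind only. However, the restriction on $\lambda$ in \eqref{eq:limit} cannot be dropped for general sets.

Let $E=[-1,1]$ and $F=\{2\}\cup[5,6]$, and let $T_p$ be the Chebyshev polynomial of degree $p$. Chebyshev's inequality $|P(2)|\le T_p(2)\|P\|_E$, valid for $\deg P\le p$, gives $\xi_{p,0}=1/T_p(2)$. The function $T_p(z)/(z-2)$ gives $\xi_{p,1}\le4/T_p(5)$. Hence
\[
\limsup_{p\to\infty}\xi_{p,1}^{1/(p+1)}\le\frac1{5+\sqrt{24}}<\frac1{2+\sqrt3}=\lim_{p\to\infty}\xi_{p,0}^{1/p}.
\]
A single left step changes the exponential rate. After $E$ and $F$ are interchanged, the sequences $(0,p)$ and $(1,p)$ both have $\lambda=0$, and along a sequence that alternates between them the limit in \eqref{eq:limit} does not exist.

\section*{AI disclosure statement}
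This manuscript, including its proofs, was written by the AI model Claude.

\end{document}
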